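# THE APPROXIMATION THRESHOLD OF THE REVERSE SHORTEST PATH PROBLEM ON DIRECTED TREES UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the reverse shortest path problem under the weighted sum-type Hamming distance, arcs of minimum total penalty must be shortened so that given origin-destination pairs meet prescribed distance bounds. We study the problem on directed trees with $n$ nodes and any number of origins and destinations. We give a deterministic polynomial-time algorithm with approximation ratio $O(\log\log n/\log\log\log n)$. We then prove that, unless NP has subexponential-time algorithms, this ratio is optimal up to a constant factor, even on out-trees. Under the same assumption, the best ratio on directed trees with a large fixed number $h$ of distinct arc lengths is $\Theta(\log h/\log\log h)$.

**Keywords:** Inverse problems, Shortest path improvement, Hamming distance, Approximation algorithms, Hardness of approximation.

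**MSC:** 90C27, 90C35, 68W25, 68Q17.

## 1. INTRODUCTION

Let $T(V,A)$ be a directed tree, that is, an arbitrary orientation of a tree, with $n$ nodes. Each arc $e$ has a length $c_e\ge0$ and a penalty $w_e\ge0$. For $i=1,\dots,k$, an origin $s_i$ is joined to a destination $t_i$ by a directed path $P_i$, and a bound $d_i\ge0$ is prescribed. All data are rationals written in binary. The reverse shortest path (RSP) problem under the weighted sum-type Hamming distance is

$$
\begin{aligned}
\min\quad &\sum_{e:\ \hat c_e\ne c_e} w_e\\
\text{s.t.}\quad &\sum_{e\in P_i}\hat c_e\le d_i\quad \forall i=1,\dots,k,\\
&0\le \hat c_e\le c_e\quad \forall e\in A.
\end{aligned}\tag{1}
$$

Zhang, Zhang and Qi [18] proved that (1) is NP-hard even with one origin. Zhang et al. [17] solved several cases with unit penalties. Tayyebi and Aman [15] solved the single-origin problem on out-trees when the lengths are uniform, and also when the nonnegativity restrictions are dropped. They proposed approximation algorithms and the case of multiple origins and destinations as subjects for further work.

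The problem (1) is a column-restricted covering integer program, so the method of Kolliopoulos and Young [10] gives the ratio $O(\log n)$. Chakrabarty, Grant and Könemann [4] related such programs to priority covering problems and asked when a constant integrality gap of the underlying zero-one program leads to a constant ratio. Chan et al. [5] obtained a constant ratio when arcs are covered by paths, which is the transpose of our setting. When $T$ is a path, Li's algorithm for interval knapsack covering [12] gives the ratio 10 for (1). For arbitrary trees, we know of no published ratio $o(\log\log n)$ and no published superconstant lower bound.

We determine the best possible ratio up to a constant factor. Write $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{\nu^\varepsilon})$, where $\nu$ is the input size.

**Theorem 1.1.** *The problem (1) has a deterministic polynomial-time algorithm with ratio $O(\log\log n/\log\log\log n)$. There is an absolute constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm has ratio $c_0\log\log n/\log\log\log n$ for all large $n$, even on out-trees.*

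The second result measures how the difficulty grows as one moves away from the uniform lengths of [15].

**Theorem 1.2.** *On directed trees with at most $h$ distinct lengths, (1) can be approximated within $O(\log h/\log\log h)$ in time polynomial for each fixed $h$. There is an absolute constant $c_1>0$ such that, for every sufficiently large fixed $h$, no polynomial-time algorithm has ratio $c_1\log h/\log\log h$ on these instances unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

The algorithm separates long and short arcs as in [4], and strengthens the knapsack cover inequalities of [3] by a dynamic program. The lower bound starts from a theorem of Khot and Saket [9] on bipartite expansion. We amplify that theorem until the planted set and its neighbourhood have proportional, subconstant densities, and then embed the resulting graph in an out-tree.

Section 2 develops the rounding tools and Section 3 gives the algorithm. Section 4 contains the amplification, Section 5 proves the lower bounds, and Section 6 lists open cases. Throughout, $\log$ has base 2, and $n$ and $h$ are assumed to exceed a suitable constant.

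## 2. ROUNDING ON DIRECTED TREES

For a vector $x$ on $A$, write $x(R)=\sum_{e\in R}x_e$ and $wx=\sum_e w_ex_e$. A modified arc may as well receive length zero. With $b_i=c(P_i)-d_i$, the problem (1) therefore becomes

$$
\min\{w(S):\ S\subseteq A,\ \ c(S\cap P_i)\ge b_i\ \ \forall i=1,\dots,k\}.\tag{2}
$$

We begin with a standard rounding of potentials.

**Lemma 2.1.** *Given $y\in[0,1]^A$, one can find in polynomial time a subset $S$ of its support such that $w(S)\le wy$ and $|S\cap P|>y(P)-1$ for every directed path $P$.*

*Proof.* Choose node potentials $p$ with $p(v)-p(u)=y_e$ for each arc $e=(u,v)$. For $t\in[0,1)$, select $e$ if $\lfloor p(v)+t\rfloor>\lfloor p(u)+t\rfloor$. The number of selected arcs telescopes along $P$, which gives the path inequality. For uniform $t$, the arc $e$ is selected with probability $y_e$. At most $n+1$ different sets arise, and we take the cheapest. □

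Root $T$ at an arbitrary node and regard the root as the highest node. We use the following terms.

- A directed path is *vertical* if, ignoring directions, it lies on a path from the root.
- An arc is a *top arc* if it has no parent arc, or if exactly one of it and its parent arc points towards the root. A vertical path is *anchored* if its highest arc is a top arc.
- The *level* of an arc $e$ is $\lfloor\log n_e\rfloor$, where $n_e$ counts $e$ and all arcs below it. Levels do not increase downwards, and an arc has at most one child arc of its own level. Hence $A$ splits into *runs*, which are maximal descending sequences of consecutive arcs of equal level.
- For a path $P$ and $\theta>0$, put $P[\theta]=\{e\in P:c_e\ge\theta\}$. If $P$ is vertical, we call $P[\theta]$ a *threshold set*.

Every directed path is the union of a vertical path and a possibly empty anchored path. Indeed, if it first ascends and then descends, the two arcs at its highest node point in opposite directions relative to the root, so one of them is a top arc.

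We say that a family of arc sets has *factor* $\Gamma$ if, for every $x\ge0$, one can find in polynomial time a set of penalty at most $\Gamma\,wx$ that meets every member $R$ with $x(R)\ge1$.

**Lemma 2.2.** *Consider a family of threshold sets.*

*(a) It has factor $O(\log n)$. If there are at most $h$ distinct positive lengths, it has factor $h$.*

*(b) If each underlying path lies in one run, it has factor 6.*

*(c) If each underlying path is anchored, it has factor 1.*

*Proof.* (a) There are at most $n^3$ threshold sets, so the greedy algorithm [6] proves the first claim. For the second, apply Lemma 2.1 once for each positive length $\theta$, with $y_e=\min(1,x_e)$ if $c_e\ge\theta$ and $y_e=0$ otherwise.

(b) Runs are arc-disjoint, so consider a single run. We use the following part of [12, Theorem 2.2]. Let the arcs of a path have capacities, let its subpaths have requirements, and let $y$ have entries in $[0,1]$. Subtract from each requirement the capacities of the arcs of that subpath with $y_e=1$. Suppose that, whenever a positive residual remains, the other arcs of the subpath with capacity at least this residual have total $y$-value at least 6. Then a set of penalty at most $wy$ satisfying all requirements can be found in polynomial time.

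Give capacity $n^j$ to the arcs with the $j$th smallest length. Represent a threshold at that length by the requirement $n^j$. A set satisfies this requirement exactly when it meets the threshold set. The choice $y=\min(1,6x)$ now proves (b).

(c) We show that the incidence matrix has no submatrix that is the incidence matrix of a cycle of length at least 3. The matrix is then balanced, so its covering polyhedron is integral [7], and linear programming finds the required set.

Two anchored paths that share an arc have the same highest arc. Thus all rows of a cycle come from paths with a common highest arc. Let $e$ be an arc of least length among the columns of the cycle, and let $f,f'$ be its neighbours on the cycle. The row containing $e$ and $f$ also contains every column above $f$. Hence no column other than $e$ lies above $f$, and the same holds for $f'$.

Of any two consecutive columns, one lies above the other. Following the cycle from $f$ to $f'$ while avoiding $e$, we therefore find a column that is above or equal to both. This column must equal both $f$ and $f'$, a contradiction. □

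For a threshold set $R$ and $e\in R$, let $R^{\uparrow e}$ consist of $e$ and the arcs of $R$ above it. Let $R^{\downarrow e}$ consist of $e$ and the arcs of $R$ below it. The next lemma is a sampling-and-repair argument.

**Lemma 2.3.** *Let $\mathcal R$ be a family of threshold sets. Suppose that, for each arc $e$, the sets $R^{\uparrow e}$ are divided into at most $\omega$ chains under inclusion, and that the family of all sets $R^{\downarrow e}$ has factor $\Gamma\ge1$. Let $\mathbf S$ be a random arc set that misses each $R\in\mathcal R$ with probability at most $\delta\le1/4$. Assume that its distribution is listed explicitly or selects arcs independently. Then one can find in polynomial time a set that meets all members of $\mathcal R$ and has penalty at most*

$$
(K+1)\,\mathbb E\,w(\mathbf S),\qquad K=\left\lceil\frac{\log(\omega\Gamma/\delta)}{\log(1/(2\delta))}\right\rceil .
$$

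*Proof.* Put $z_e=\Pr[e\in\mathbf S]$, so that $wz=\mathbb E\,w(\mathbf S)$. Call a set *safe* if $\mathbf S$ misses it with probability at most $2\delta$.

For $R\in\mathcal R$, let $e_R$ be the highest arc for which $R^{\uparrow e_R}$ is safe. The part of $R$ strictly above $e_R$ is missed with probability greater than $2\delta$, while $R$ is missed with probability at most $\delta$. Hence $z(R^{\downarrow e_R})\ge\delta$. We can therefore find a set $C$ that meets every $R^{\downarrow e_R}$ and has $w(C)\le\Gamma\,wz/\delta$.

For $e\in C$, take the smallest safe member, if there is one, of each chain at $e$. Call these sets the *witnesses* of $e$. Draw $K$ independent copies of $\mathbf S$. Output their union together with every $e\in C$ that has a witness missed by all the copies.

Each $R$ contains some $e\in C$ for which $R^{\uparrow e}$ is safe. Thus $R$ contains both $e$ and a witness of $e$, so the output meets $R$. Charge each copy its penalty, and charge $w_e$ for each missed witness of $e$. The expected charge is at most

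$$
K\,wz+\omega(2\delta)^K w(C)\le(K+1)\,wz.
$$

For both kinds of distribution, conditional expectations of the charge are computable in polynomial time. The random choices can thus be fixed one by one. □

Fix an integer $s\ge2$, and define the *tier* of an arc of level $\lambda$ as $\lfloor\lambda/s\rfloor$.

**Corollary 2.4.** *A family of threshold sets has factor $O(\log s)$ if each underlying path lies in one tier and its highest arc is the highest arc of a run.*

*Proof.* Keep the members with $x(R)\ge1$, and select arcs independently with probabilities $\min(1,2x_e)$. Each kept member is missed with probability at most $\exp(-2)<1/4$.

The underlying paths through an arc $e$ have at most $s$ possible highest arcs. For each of these, the sets $R^{\uparrow e}$ are nested, so we may take $\omega=s$. Each $R^{\downarrow e}$ meets at most $s$ runs, one of which carries at least a $1/s$ fraction of its value. Lemma 2.2(b) therefore gives $\Gamma=6s$. Apply Lemma 2.3. □

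## 3. REVERSE SHORTEST PATH PROBLEM ON TREES WITH MULTIPLE ORIGINS

We prove both upper bounds together. Put $H=\lceil\log n\rceil$ in the general case, and $H=h$ when the number of lengths is fixed. Let

$$
\delta=\frac1{4\lceil\sqrt{\log H}\,\rceil},\qquad s=\lceil\log H\rceil .
$$

Suppose that a budget $\Lambda$ and a vector $x\in[0,1]^A$ with $wx\le\Lambda$ are given. We shall either turn $x$ into a feasible set, or separate it from all feasible sets of penalty at most $\Lambda$.

Let $F=\{e:x_e\ge\delta/12\}$, $b_i'=b_i-c(F\cap P_i)$ and $I=\{i:b_i'>0\}$. The arcs of $F$ will be selected. **While processing $x$, we regard their lengths as zero.** Any one arc of $P_i[b_i']$ then suffices to satisfy the pair $i\in I$.

Split $P_i$ into a possibly empty anchored path and a vertical path $Q_i$, and put $R_i=Q_i[b_i']$. We define sets $W_i\subseteq\overline W_i\subseteq R_i$, of which $W_i$ will be handled by dynamic programming. For fixed $h$, take $W_i=\overline W_i=R_i$.

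In the general case, take both sets empty if $x(R_i)\ge H$. Otherwise, cut $Q_i$ into *segments*, which are its maximal subpaths within one tier. Let $\overline W_i$ be the part of $R_i$ below the highest segment.

For an arc $e$, let $Q^e$ consist of $e$ and all arcs above it in the same tier. Every segment except the highest has the form $Q^e$. Put $\zeta=\delta/(8H)$ and $Q^{e,0}=\emptyset$. For $1\le j\le H/\zeta$, let $Q^{e,j}$ be the smallest set $Q^e[\theta]$ of $x$-value at least $j\zeta$, if one exists.

To obtain $W_i$ from $\overline W_i$, replace each piece $Q^e[b_i']$ by its subset $Q^{e,j}$, where $j=\lfloor x(Q^e[b_i'])/\zeta\rfloor$. There are at most $H$ pieces, and each loses value less than $\zeta$. Hence

$$
x(\overline W_i\setminus W_i)\le\delta/8.\tag{3}
$$

**Lemma 3.1.** *In both cases the following statements hold.*

*(a) One can find in polynomial time a set of penalty $O(\delta^{-1}\log s)\,wx$ that meets $P_i[b_i']$ whenever $x(P_i[b_i']\setminus W_i)\ge\delta/2$.*

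*(b) For nonnegative multipliers $\pi_0$ and $\pi_i$, $i\in I$, the function*

$$
f_\pi(S)=\pi_0w(S)+\sum_{i\in I:\ S\cap W_i=\emptyset}\pi_i
$$

*can be minimized over $S\subseteq A$ in polynomial time.*

*(c) The sets $\overline W_i$ satisfy the chain and factor assumptions of Lemma 2.3 with $\omega,\Gamma=O(H)$.*

*Proof.* (a) For fixed $h$, the set $P_i[b_i']\setminus W_i$ is a threshold set of an anchored path, and Lemma 2.2(c) applies.

In the general case, apply Lemma 2.2(a) to $x/H$. This meets all $R_i$ with $x(R_i)\ge H$ at penalty $O(wx)$. For any other pair under consideration, (3) shows that one of the following sets has $x$-value at least $\delta/8$:

- the threshold set of the anchored path;
- the part of $R_i$ in the highest run met by $Q_i$;
- the part of $R_i$ in the rest of the highest segment.

Apply Lemma 2.2(c), Lemma 2.2(b) and Corollary 2.4, respectively, to $8x/\delta$.

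(b) We assign to each arc $e$ a state that summarizes the choices on $e$ and above it. For fixed $h$, the state records, for each positive length $\theta$, the lowest selected arc of length at least $\theta$, if any. There are at most $n^h$ states.

In the general case, the state records the largest selected length in $Q^e$. For every higher segment $Q^f$ on the way to the root, it also records the least $j$, if any, for which $Q^{f,j}$ is met. Since $H/\zeta=O(H^3)$, the number of states is at most $n\cdot O(H^3)^{H/s}=n^{O(1)}$.

In both cases, the state of an arc is determined by the state of its parent arc and the choice on the arc itself. The state of the lowest arc of $Q_i$ determines whether $W_i$ is met, so $\pi_i$ can be charged there. Given the state of an arc, its child subtrees are independent. A bottom-up dynamic program therefore minimizes $f_\pi$.

(c) Lemma 2.2(a) bounds $\Gamma$. For fixed $h$, sets $\overline W_i^{\uparrow e}$ with the same threshold are nested, and thresholds can be rounded up to one of the $h$ lengths. In the general case, the highest arc of the path underlying $\overline W_i$ is the highest arc of a run. Given $e$, there are at most $H+1$ choices for it, and each gives one chain. □

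For $i\in I$, define the linear function

$$
r_i(z)=\sum_{e\in P_i\setminus W_i}\min(1,c_e/b_i')\,z_e .
$$

If a feasible set $S$ misses $W_i$, its incidence vector $\chi^S$ satisfies $r_i(\chi^S)\ge1$. We look for a random set $\mathbf S\subseteq A$, not necessarily feasible, with

$$
\mathbb E\,w(\mathbf S)\le\Lambda,\qquad \Pr[\mathbf S\cap W_i=\emptyset]\le r_i(x)\quad\forall i\in I.\tag{4}
$$

This is a linear system in the probabilities of the subsets of $A$, and Lemma 3.1(b) solves its dual separation problem. In polynomial time, the ellipsoid method [8] finds either a solution with polynomial support or multipliers $\pi\ge0$ with

$$
\min_S f_\pi(S)>\pi_0\Lambda+\sum_{i\in I}\pi_ir_i(x).
$$

In the latter case, $x$ violates the inequality

$$
\pi_0\Lambda+\sum_{i\in I}\pi_ir_i(z)\ge\min_S f_\pi(S).\tag{5}
$$

By the observation preceding (4), this inequality holds for the incidence vector of every feasible set of penalty at most $\Lambda$.

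> **Algorithm 1: Rounding or separation**
>
> **Input:** A budget $\Lambda$ and $x\in[0,1]^A$ with $wx\le\Lambda$.
>
> 1. Compute $F$ and the sets $W_i,\overline W_i$.
> 2. If (4) is infeasible, return (5) and stop.
> 3. Apply Lemma 2.3 to a solution of (4) and the sets $\overline W_i$ with $r_i(x)\le\delta$. Call the result $S_1$.
> 4. Let $S_2$ be the set of Lemma 3.1(a).
> 5. For each nonempty class $\{e:2^j\le c_e<2^{j+1}\}$, apply Lemma 2.1 to the restriction $y^j$ of $12x/\delta$ to that class. Let $S_3$ be the union of the results.
>
> **Output:** $F\cup S_1\cup S_2\cup S_3$.

**Theorem 3.2.** *The problem (2) can be approximated within $O(\log H/\log\log H)$ in deterministic polynomial time.*

*Proof.* We first check that an output of Algorithm 1 is feasible. Pairs outside $I$ are satisfied by $F$. A pair $i\in I$ is satisfied by $F\cup S_1$ if $r_i(x)\le\delta$, and by $F\cup S_2$ if $x(P_i[b_i']\setminus W_i)\ge\delta/2$. If neither condition holds, then

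$$
\sum_{e\in P_i:\ c_e<b_i'}c_ex_e\ge\delta b_i'/2 .
$$

The classes in Step 5 avoid $F$, so $y^j\le1$, and Lemma 2.1 gives

$$
c(S_3\cap P_i)\ge\sum_{j:\ 2^j<b_i'}2^j\big(y^j(P_i)-1\big)\ge\frac6\delta\cdot\frac{\delta b_i'}2-2b_i'=b_i'.
$$

Thus the output is feasible. The penalties of its parts satisfy

$$
w(F\cup S_3)\le\frac{12\Lambda}\delta,\qquad
w(S_2)=O\!\left(\frac{\log s}{\delta}\right)\Lambda,\qquad
w(S_1)=O\!\left(\frac{\log H}{\log\log H}\right)\Lambda .
$$

The last bound dominates the other two.

Now run the ellipsoid method on the convex hull of the incidence vectors of feasible sets with penalty at most $\Lambda$. A query outside $[0,1]^A$, or with $wx>\Lambda$, is separated directly. Any other query is passed to Algorithm 1, starting from the original lengths. After polynomially many steps, we obtain either a feasible set of penalty $O(\log H/\log\log H)\Lambda$ or the conclusion that the hull is empty.

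Scale the penalties to integers. Binary search finds a budget $\Lambda$ for which a set is returned while $\Lambda-1$ is ruled out. This budget is at most the optimum. □

## 4. BIPARTITE EXPANSION WITH PROPORTIONAL NEIGHBOURHOODS

In a bipartite graph, $N(B)$ denotes the set of neighbours of $B$. We use the theorem of Khot and Saket in the form of the reduction by which it is proved.

**Theorem 4.1** ([9]). *For all $\tau,\gamma,\varepsilon>0$, there are a constant $\beta>0$ and an algorithm that converts a SAT formula of size $\nu$, in time $2^{O(\nu^\varepsilon)}$, into a bipartite graph with sides $X_0,U_0$ such that:*

- *if the formula is satisfiable, some $B\subseteq X_0$ has $|B|\ge\beta|X_0|$ and $|N(B)|\le\gamma|U_0|$;*
- *otherwise, every $B\subseteq X_0$ with $|B|\ge\tau\beta|X_0|$ has $|N(B)|\ge(1-\gamma)|U_0|$.*

Here $\beta$ may be far smaller than $\gamma$, whereas a tight bound for (1) requires them to be proportional and subconstant. For constant parameters, proportional gaps follow from a variant of the Unique Games Conjecture [1] or from the Small Set Expansion Hypothesis [13]. We derive the gap we need from Theorem 4.1 alone.

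Fix $\tau=1/36$, $\gamma=1/10$ and $\varepsilon>0$. Let $N_0=2^{\Theta(\nu^\varepsilon)}$ bound the running time in Theorem 4.1.

**Lemma 4.2.** *For every integer $r\ge1$, one can construct in time $N_0^{O(r)}$ a bipartite graph with sides $X_r,U_r$ and positive vertex masses $\mu$, equal on $X_r$, with the following properties. Each side has total mass between $2^r$ and $(5/\beta)^r$, and:*

- *if the formula is satisfiable, some $B_r\subseteq X_r$ has $\mu(B_r)=1$ and $\mu(N(B_r))\le1$;*
- *otherwise, $\mu(N(B))\ge2^r\sqrt{\mu(B)}$ for every $B\subseteq X_r$.*

*Proof.* Let $\kappa=\lceil\beta|X_0|\rceil$. Form $X_1$ by adding to $X_0$ another $|X_0|$ vertices, each adjacent to all of $U_0$. Give every vertex of $X_1$ mass $1/\kappa$. The side $U_1$ consists of:

- the vertices of $U_0$, each of mass $10/(3|U_0|)$;
- a private neighbour of mass $1/(3\kappa)$ for each vertex of $X_1$;
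- one vertex of mass $1/3$ adjacent to all of $X_1$.

Both total masses lie in $[2,5/\beta]$. In the satisfiable case, let $B_1$ consist of $\kappa$ vertices of the set in Theorem 4.1. Each of the three parts contributes at most $1/3$ to $\mu(N(B_1))$.

In the unsatisfiable case, let $a=\mu(B)>0$. If $a\le1/36$, then $\mu(N(B))\ge1/3\ge2\sqrt a$. If $a>1/36$, then $B$ is adjacent to at least nine tenths of $U_0$, so $\mu(N(B))\ge3+a/3\ge2\sqrt a$.

For general $r$, take $X_r=X_1^r$ and $U_r=U_1^r$ with product masses. Two vertices are adjacent if they are adjacent in every coordinate. The set $B_r=B_1^r$ settles the satisfiable case.

For the other case, we use induction on $r$. Let $B_v\subseteq X_{r-1}$ be the section of $B$ at $v\in X_1$, and put $f(v)=\sqrt{\mu(B_v)}$. The section of $N(B)$ at $u\in U_1$ has mass at least $2^{r-1}f(v)$ for every neighbour $v$ of $u$. Hence

$$
\begin{aligned}
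\mu(N(B))&\ge2^{r-1}\int_0^\infty\mu\big(N(\{f>t\})\big)\,dt\\
&\ge2^r\int_0^\infty\|\mathbf 1_{\{f>t\}}\|_2\,dt
\ \ge\ 2^r\|f\|_2=2^r\sqrt{\mu(B)}.
\end{aligned}
$$

The last inequality is the triangle inequality in $L^2(X_1,\mu)$. □

We also need a product-space version of an inequality of Talagrand [14]. We include a proof, which follows the inductive method of [2, 14]. Write $x^{i\to v}$ for the sequence $x$ with its $i$th entry replaced by $v$.

**Lemma 4.3.** *Let $\Omega$ be a finite set with the uniform distribution, and let $B\subseteq\Omega^m$ have density $a$. Put $\phi_B(x)=\sum_i\Pr_v[x^{i\to v}\in B]$ for $x\notin B$, and $\phi_B(x)=0$ for $x\in B$. Then $\mathbb E\sqrt{\phi_B}\ge a(1-a)/2$.*

*Proof.* The case $m=0$ is trivial. For $m\ge1$, write $x=(z,v)$ with $v\in\Omega$, and let the section $B_v$ have density $a_v$. Then

$$
\phi_B(z,v)=\phi_{B_v}(z)+\mathbb E_{v'}\mathbf 1[z\in B_{v'}\setminus B_v].
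$$

Thus $\sqrt{\phi_B(z,v)}$ is the Euclidean norm of the vector whose entries are $\sqrt{\phi_{B_v}(z)}$ and these indicators divided by $\sqrt{|\Omega|}$. Put

$$
f_v=a_v(1-a_v)/2,\qquad \Delta_v=\mathbb E_{v'}\big[\max(0,a_{v'}-a_v)^2\big].
$$

Convexity of the norm and the induction hypothesis give

$$
\mathbb E_z\sqrt{\phi_B(z,v)}\ge\sqrt{f_v^2+\Delta_v}\ge f_v+\Delta_v/2,
$$

where the last step uses $f_v\le1/8$ and $\Delta_v\le1$. Since $\mathbb E_v\Delta_v=\operatorname{Var}(a_v)$, the right-hand side averages to $a(1-a)/2$. □

**Theorem 4.4.** *For every integer $g\ge2$, one can construct a bipartite graph with sides $X,U$, and a positive rational probability distribution on $U$, such that:*

- *if the formula is satisfiable, some $B^*\subseteq X$ has density at least $1/(2g)$ and $\Pr(N(B^*))\le4/g$;*
- *otherwise, every $B\subseteq X$ of density $a$ has $\Pr(N(B))\ge1-\exp(-g^2a/2)$.*

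*The construction takes time $N_0^{g^{O(1)}}$, where the implied constant depends only on $\beta$.*

*Proof.* Apply Lemma 4.2 with $r=\lceil3\log g\rceil$. Let $Z_X,Z_U\ge g^3$ be the total masses of the two sides, and put $m=\lceil Z_X/g\rceil$ and $\ell=\lceil Z_U/g\rceil$. Define

$$
X=X_r^m,\qquad U=X_r^m\times U_r^\ell .
$$

The entries of a random element of $U$ are independent, with probabilities proportional to $\mu$.

Join $x\in X$ to $(x',y_1,\dots,y_\ell)\in U$ if $x$ can be turned into $x'$ by $\ell$ moves of the following kind. Move $j$ either does nothing, or chooses one current entry adjacent to $y_j$ and replaces it by an arbitrary element of $X_r$.

In the satisfiable case, let $B^*$ contain the sequences with an entry in $B_r$. Its density is

$$
1-(1-1/Z_X)^m\ge1-\exp(-1/g)\ge1/(2g).
$$

In any neighbour of $B^*$, either $x'$ still has an entry in $B_r$ or some $y_j$ lies in $N(B_r)$. This has probability at most $m/Z_X+\ell/Z_U\le4/g$.

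In the unsatisfiable case, reveal $y_1,\dots,y_\ell$ in turn. Let $B^{(j)}$ be the set reachable from $B$ by the first $j$ moves, and let $a_j\ge a$ be its density. For $x\notin B^{(j)}$, put

$$
D(x)=\{v\in X_r:\ x^{i\to v}\in B^{(j)}\text{ for some }i\}.
$$

Since $m\le Z_X$, we have $\phi_{B^{(j)}}(x)\le m\,\mu(D(x))/Z_X\le\mu(D(x))$. The point $x$ enters $B^{(j+1)}$ whenever $y_{j+1}\in N(D(x))$. By Lemma 4.2, this has probability at least $2^r\sqrt{\phi_{B^{(j)}}(x)}/Z_U$. Averaging over $x$ and using Lemma 4.3, we get

$$
\mathbb E[1-a_{j+1}\mid y_1,\dots,y_j]\le(1-a_j)\left(1-\frac{2^ra}{2Z_U}\right).
$$

Consequently,

$$
1-\Pr(N(B))=\mathbb E[1-a_\ell]\le\exp\!\left(-\frac{2^ra\ell}{2Z_U}\right)\le\exp(-g^2a/2).\qquad\square
$$

## 5. LOWER BOUNDS FOR THE REVERSE PROBLEM

Take the graph of Theorem 4.4, and put

$$
q=\lceil2g\ln g\rceil,\qquad L=8q,\qquad M=2^L,\qquad \alpha=2^{-16},\qquad\eta=23/g^2 .
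$$

Assume that $g$ is large enough for $q\eta<1/2$. In the unsatisfiable case, Theorem 4.4 implies the following for every $Y\subseteq U$:

$$
\Pr(Y)>\alpha\ \Longrightarrow\ \text{at most an }\eta\text{ fraction of }X\text{ has no neighbour in }Y.\tag{6}
$$

A sequence of elements of $U$ *serves* a tuple $(x_1,\dots,x_q)\in X^q$ if it contains a neighbour of each $x_i$. The next lemma uses a recursion of Sauer–Shelah type.

**Lemma 5.1.** *Assume (6). For all integers $m,q'\ge0$, if $\mathcal F\subseteq U^m$ has product probability greater than $2^m\alpha^{m-q'}$, then all but at most a $q'\eta$ fraction of $X^{q'}$ is served by some member of $\mathcal F$.*

*Proof.* The case $q'=0$ is trivial, and the hypothesis is impossible if $m=0<q'$. We use induction on $m$. Let $\mathcal F_u$ be the section with first entry $u$. If some section has probability greater than $2^{m-1}\alpha^{m-1-q'}$, apply the induction hypothesis to it.

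Otherwise, let $Y=\{u:\Pr(\mathcal F_u)>2^{m-1}\alpha^{m-q'}\}$. Then

$$
2^m\alpha^{m-q'}<\Pr(Y)\,2^{m-1}\alpha^{m-1-q'}+2^{m-1}\alpha^{m-q'},
$$

so $\Pr(Y)>\alpha$. By (6), a random $x_1$ has a neighbour $u\in Y$ with probability at least $1-\eta$. For such a neighbour, the induction hypothesis shows that $\mathcal F_u$ serves all but a $(q'-1)\eta$ fraction of the tuples $(x_2,\dots,x_{q'})$. □

We now construct an instance of (2). Its dyadic pattern and weighting are inspired by Walczak's weighted version of the Burling graphs [16] and by the game trees of [11].

**The tree.** Halving $\{1,\dots,M\}$ repeatedly produces $M-1$ dyadic intervals $D$ with at least two elements. They satisfy $\sum_D|D|=LM$. Starting from a single node, grow an out-tree in stages $j=1,\dots,M$. Stage $j$ has two parts.

1. Append to every current leaf a path with one arc for each tuple in $X^q$. Each such path is a *station* of stage $j$.
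2. For every $D$ with $\max D=j$, in order of increasing size, perform *step $D$*. This gives every current leaf $2|U|$ outgoing arcs: one *active* arc and one *idle* arc with label $u$, for each $u\in U$.

For a root-to-leaf path, its *$j$-list* consists of its active arcs from those steps $D$ whose right half contains $j$.

**The lengths.** Along every root-to-leaf path, give the station arcs the ranks $M|X|^q,\dots,2,1$ in this order. If the right half of $D$ begins at $j'$, give the active arcs of step $D$ the rank of the first arc of a station of stage $j'$. Idle arcs have rank 0. An arc of rank $\theta$ has length $n^\theta$, where $n$ is the number of nodes.

**The pairs.** Let $e$ be a station arc of stage $j$, and let $t$ be a leaf below it. If the labels of the $j$-list of the path to $t$ serve the tuple of $e$, create a pair from the tail of $e$ to $t$ with $b_i=c_e$. Its bound $d_i=c(P_i)-c_e$ is nonnegative.

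The path of this pair crosses step $D$ exactly when $\max D\ge j$. An active arc of that step is at least as long as $e$ exactly when the right half of $D$ begins at or before $j$. Later station arcs and idle arcs are shorter than $e$, and all the shorter arcs together have length less than $c_e$. Hence

$$
S\text{ satisfies the pair}\iff S\text{ contains }e\text{ or an arc of the }j\text{-list}.\tag{7}
$$

**The penalties.** Generate a random root-to-leaf path as follows. At each step $D$, independently draw a label $u_D$ from the distribution on $U$ and a fair bit $\xi_D$. Follow the active arc with this label if $\xi_D=1$, and the idle one otherwise. Let $p_e$ be the probability that the path uses $e$. Put

$$
w_e=\begin{cases}
p_e/(M|X|^q)&\text{if }e\text{ is a station arc},\\
2p_e|D|/(LM)&\text{if }e\text{ is an active arc of step }D,\\
1&\text{if }e\text{ is idle}.
\end{cases}
$$

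The station arcs have total penalty 1, and so do the active arcs.

**Example 5.2.** *For $M=4$, the order would be: station 1, station 2, step $\{1,2\}$, station 3, station 4, step $\{3,4\}$, step $\{1,2,3,4\}$. An active arc of the last step belongs to both the 3-list and the 4-list, so its penalty is shared by pairs from two stations.*

**Lemma 5.3.** *If the formula is satisfiable, the optimum is at most $5/g$. Otherwise, it exceeds $1/16$.*

*Proof.* In the satisfiable case, select the active arcs with labels in $N(B^*)$ and the station arcs whose tuples have no entry in $B^*$. If the station arc of a pair is not selected, the corresponding list has a label in $N(B^*)$. The selection is therefore feasible by (7). Its penalty is at most

$$
4/g+(1-1/(2g))^q\le5/g.
$$

Now let the formula be unsatisfiable, and let $w(S)\le1/16$. We shall find a violated pair.

*A long list that avoids $S$.* Follow the random path. At step $D$, put $\sigma_D=1$ if $S$ contains the active arc with label $u_D$ that leaves the current node, and $\sigma_D=0$ otherwise. This does not depend on $\xi_D$. Hence $\rho_D=\xi_D\oplus\sigma_D$ is a fair bit, conditionally on $u_D$ and all earlier draws. The definition of the penalties gives

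$$
\sum_D\frac{|D|}{LM}\Pr[\sigma_D=1]\le w(S).\tag{8}
$$

Define an index $J$ by starting with $D=\{1,\dots,M\}$ and repeatedly passing to the right half if $\rho_D=1$, or to the left half if $\rho_D=0$. The steps of all intervals strictly containing $D$ occur after step $D$. Thus, conditionally on all draws up to and including step $D$, the event $J\in D$ has probability $|D|/M$. In the same way, conditionally on the station reached at stage $j$, the event $J=j$ has probability $1/M$.

Step $D$ contributes to the $J$-list exactly when $J\in D$, $\rho_D=1$ and $\xi_D=1$. This is equivalent to $J\in D$, $\rho_D=1$ and $\sigma_D=0$. The $J$-list therefore avoids $S$, and by (8) its size $Z$ satisfies

$$
\mathbb EZ=\sum_D\frac{|D|}{2M}\Pr[\sigma_D=0]\ge\frac{15L}{32}.
$$

Since $Z\le L$, it follows that $\Pr[Z\ge L/4]\ge7/24$.

*A station with many such lists.* Call a station *open* if fewer than half of its arcs lie in $S$. A station that is reached with probability $p$ and is not open contributes at least $p/(2M)$ to $w(S)$. Hence the station reached at stage $J$ fails to be open with probability at most $2w(S)\le1/8$.

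With probability at least $7/24-1/8=1/6$, there is therefore a stage $j$ whose station is open and whose list avoids $S$ and has at least $L/4$ arcs. By the union bound and averaging, we can fix a stage $j$ and an open station $\Sigma$ of that stage with the following property. Conditionally on reaching $\Sigma$, the $j$-list avoids $S$ and has at least $L/4$ arcs with probability at least $1/(6M)$.

Fix all the bits $\xi_D$ after $\Sigma$ so that this conditional probability remains at least $1/(6M)$. The $j$-list now comes from a fixed set of $m\ge L/4=2q$ steps, and its labels are independent with the distribution on $U$. Let $\mathcal F\subseteq U^m$ be the set of label sequences of these lists that avoid $S$. Then

$$
\Pr(\mathcal F)\ge\frac{2^{-L}}6\ge\frac{2^{-4m}}6>2^{-7m}\ge2^m\alpha^{m-q}.
$$

*A violated pair.* By Lemma 5.1, more than half of the tuples in $X^q$ are served by members of $\mathcal F$. Since $\Sigma$ is open, one of these tuples belongs to an arc $e\in\Sigma\setminus S$. Choose a leaf below $\Sigma$ whose $j$-list avoids $S$ and serves this tuple. The arc $e$ and this leaf define a pair, and $S$ violates it by (7). □

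*Proof of Theorem 1.1.* Theorem 3.2 gives the algorithm. For the lower bound, choose the largest $g$ for which $L\le\log\log N_0$. Then

$$
g=\Theta\!\left(\frac{\log\log N_0}{\log\log\log N_0}\right)
$$

with absolute constants. The tree has $M-1<\log N_0$ branching steps, so for large $\nu$,

$$
M\le n\le N_0^{\,Mg^{O(1)}}\le2^{(\log N_0)^3}.
$$

Ranks are at most $n$, so every length has $O(n\log n)$ bits. Every penalty has $Mg^{O(1)}\log N_0$ bits. The instance can thus be constructed in time $2^{O(\nu^{3\varepsilon})}$.

By Lemma 5.3, an approximation ratio below $g/80$ decides satisfiability. Since $\log\log n\le3\log\log N_0$, there is an absolute constant $c_0>0$, independent of $\varepsilon$, for which

$$
c_0\,\frac{\log\log n}{\log\log\log n}<\frac g{80}
$$

whenever $\nu$ is large enough. A polynomial-time algorithm with this ratio would solve SAT in time $2^{O(\nu^{3\varepsilon})}$ for every $\varepsilon>0$. This implies $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

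*Proof of Theorem 1.2.* Theorem 3.2 again gives the algorithm. For the lower bound, choose the largest $g$ with $M<h$, so that $g=\Theta(\log h/\log\log h)$.

Change the stations as follows. Instead of appending a path to a node, attach $|X|^q$ arcs that enter this node from new origins, and continue the construction at the same node. Give all station arcs of stage $j$ the rank $M+1-j$, and define the other ranks as before. An arc of rank $\theta$ now has length $(M+1)^\theta$. For a station arc $e$, let $p_e$ be the probability of reaching its head.

The result is a directed tree with at most $M+1\le h$ distinct lengths. The path of every pair has at most $M$ arcs, so (7) still holds. The proof of Lemma 5.3 applies unchanged and gives the gap $g/80$. For fixed $h$, the construction takes time polynomial in $N_0$, and the conclusion follows as above. □

## 6. CONCLUSION

Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the best polynomial-time approximation ratio for the RSP problem on directed trees under the weighted sum-type Hamming distance is $\Theta(\log\log n/\log\log\log n)$. The same threshold holds on out-trees with multiple origins. Under the same assumption, the threshold on directed trees with a large fixed number $h$ of distinct lengths is $\Theta(\log h/\log\log h)$.

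Two cases are not settled here. The out-trees in Theorem 1.1 use exponentially large lengths, so out-trees with polynomially bounded lengths may admit a better ratio. On undirected trees, both lower bounds remain valid, but a path need not have an anchored part, and Algorithm 1 does not apply directly.

## REFERENCES

[1] Bansal, N. and Khot, S., "Optimal long code test with one free bit", *Proceedings of FOCS*, (2009) 453–462.

[2] Bobkov, S. G. and Götze, F., "Discrete isoperimetric and Poincaré-type inequalities", *Probability Theory and Related Fields*, 114 (1999) 245–277.

[3] Carr, R. D., Fleischer, L. K., Leung, V. J. and Phillips, C. A., "Strengthening integrality gaps for capacitated network design and covering problems", *Proceedings of SODA*, (2000) 106–115.

[4] Chakrabarty, D., Grant, E. and Könemann, J., "On column-restricted and priority covering integer programs", *Proceedings of IPCO*, (2010), arXiv:1003.1507.

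[5] Chan, T. M., Grant, E., Könemann, J. and Sharpe, M., "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling", *Proceedings of SODA*, (2012) 1576–1585.

[6] Chvátal, V., "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research*, 4 (1979) 233–235.

[7] Fulkerson, D. R., Hoffman, A. J. and Oppenheim, R., "On balanced matrices", *Mathematical Programming Study*, 1 (1974) 120–132.

[8] Grötschel, M., Lovász, L. and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[9] Khot, S. and Saket, R., "Hardness of bipartite expansion", *Proceedings of ESA*, LIPIcs 57 (2016) 55:1–55:17.

[10] Kolliopoulos, S. G. and Young, N. E., "Approximation algorithms for covering/packing integer programs", *Journal of Computer and System Sciences*, 71 (2005) 495–505.

[11] Krawczyk, T. and Walczak, B., "On-line approach to off-line coloring problems on graphs with geometric representations", *Combinatorica*, 37 (2017) 1139–1179.

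[12] Li, S., "Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities", *Proceedings of SODA*, (2017), arXiv:1610.02056.

[13] Manurangsi, P., "Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis", arXiv:1705.03581 (2017).

[14] Talagrand, M., "Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem", *Geometric and Functional Analysis*, 3 (1993) 295–314.

[15] Tayyebi, J. and Aman, M., "Efficient algorithms for the reverse shortest path problem on trees under the Hamming distance", *Yugoslav Journal of Operations Research*, 27 (1) (2017) 46–60.

[16] Walczak, B., "Triangle-free geometric intersection graphs with no large independent sets", *Discrete & Computational Geometry*, 53 (2015) 221–225.

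[17] Zhang, B., Guan, X., He, C. and Wang, S., "Algorithms for the shortest path improvement problems under unit Hamming distance", *Journal of Applied Mathematics*, (2013), Article ID 847317.

[18] Zhang, B. W., Zhang, J. Z. and Qi, L. Q., "The shortest path improvement problems under Hamming distance", *Journal of Combinatorial Optimization*, 12 (4) (2006) 351–361.
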